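\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Gs}{\mathsf N}
\newcommand{\dA}{d_{\mathcal A}}
\newcommand{\dX}{d_{\mathcal X}}
\newcommand{\Vm}{V_{\max}}
\newcommand{\Cc}{C_{\rm cov}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
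\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\en}{\epsilon_n}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}

\title{Anchored Schr\"odinger--F\"ollmer Actor--Critic:\\ Diffusion Policy Improvement at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schr\"odinger--F\"ollmer Actor--Critic (SFAC) trains a diffusion policy by value-weighted Brownian-bridge regression. For $\zeta$-H\"older problems in state--action dimension $d$, with $n$ observations per round, its known guarantee is an average performance gap of $\tO(n^{-\zeta/(2d+4\zeta)})$ after polynomially many rounds. That guarantee assumes that every fitted target policy is smooth. We show that, with a ReLU critic, the assumption holds only when the update leaves the target equal to the current policy. We then analyze an anchored version of SFAC, which draws its regression endpoints from the initial policy and normalizes their weights within each state. After $O(\log n)$ rounds, its last iterate is within $\tO(\sqrt\kappa\,n^{-\zeta/(d+2\zeta)})$ of any covered comparator whose likelihood ratio to the initial policy is at most $\kappa$. The exponent is doubled, and no smoothness or likelihood-ratio condition is placed on the fitted policies. A lower bound shows that the exponent is optimal. The proof rests on a policy-improvement inequality that is linear in the actor's Kullback--Leibler error, and on a ReLU approximation of the F\"ollmer drift that uses no derivatives of the target. We also obtain a polynomial rate against deterministic optimal policies.
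\end{abstract}

\section{Introduction}

Offline-to-online reinforcement learning (RL) starts from a pretrained policy and improves it with estimated action values. Diffusion models are attractive actors for this task because they can keep several distinct good actions at one state. They are fitted by regression, so each improvement step adds a statistical error of its own to that of the critic. This raises a basic question: does learning the actor slow down the rate at which a good policy can be learned?

\citet{jiao2026} give an end-to-end analysis for Schr\"odinger--F\"ollmer Actor--Critic (SFAC). In round $k$, SFAC fits a minimax Bellman critic $\widehat Q_k$ and forms the target
\begin{equation}\label{eq:tilt}
\bar\pi_{k+1}(a\mid s)\propto\pi_k(a\mid s)\exp\{\widehat Q_k(s,a)/\lambda\}.
\end{equation}
It learns the F\"ollmer drift of this target by weighted bridge regression, and an Euler--Maruyama scheme then defines $\pi_{k+1}$. With $n$ observations per round, their Theorem~4.3 bounds the average gap to a covered comparator by $\tO(n^{-\zeta/(2d+4\zeta)})$ after $K\asymp n^{\zeta/(2d+4\zeta)}$ rounds. This is the square root of the nonparametric regression rate
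\[
\en:=n^{-\zeta/(d+2\zeta)}.
\]
The theorem also places conditions on objects that the algorithm produces. Every target must dominate the comparator, and every $\pi_k$ and $\bar\pi_{k+1}$ must have a smooth positive density. The second condition is more restrictive than it looks. We show that it forces a bounded ReLU critic to be constant in the action (Proposition~\ref{prop:degenerate}). A guarantee for runs in which the critic guides the actor must therefore handle rough targets.

We provide such a guarantee, at rate $\en$, for \emph{anchored SFAC}. The method keeps the minimax critic, the bridge regression over ReLU networks, and the Euler sampler. It changes the actor's training data in three ways. Endpoints are drawn from $\pi_0$ instead of $\pi_k$. The exponential weights are normalized over a small group of endpoints at each state. The bridge labels are rescaled to unit size, with a compensating change in the law of the time index.

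The main difficulty lies in the actor. Pinsker's inequality converts a Kullback--Leibler (KL) error $\cK$ into a loss of order $\sqrt\cK$, so that route needs $\cK\approx\en^2$. For our rough targets we prove only $\cK\approx\en$. We show that this suffices, because the normalized target outperforms the comparator by a margin that absorbs the square-root term.

\subsection{Contributions}

\begin{itemize}
\item \textbf{An optimal last-iterate rate.}
Anchored SFAC has gap $\tO(\sqrt\kappa\,\en)$ after $O(\log n)$ rounds against covered comparators $\pi^\star\le\kappa\pi_0$ (Theorem~\ref{thm:main}). Counting fresh observations in every round, accuracy $\varepsilon$ costs $\tO(\varepsilon^{-2-d/\zeta})$ observations instead of $\tO(\varepsilon^{-5-2d/\zeta})$. The exponent cannot be improved under our assumptions (Theorem~\ref{thm:lower}). Corollary~\ref{cor:opt} treats deterministic comparators, for which the earlier bound is infinite.

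\item \textbf{Policy improvement that is linear in the actor error.}
The KL errors of two successive actors enter the performance recursion to the first power (Lemma~\ref{lem:improve}). The comparator need not be optimal or deterministic.

\item \textbf{Drift learning without smooth targets.}
We approximate the target drift by a network assembled from copies of the critic (Lemma~\ref{lem:actor-app}). This gives a KL bound for the fitted and discretized actor that is uniform over the critic class (Theorem~\ref{thm:actor}).
\end{itemize}

\subsection{Related Work}

\paragraph{Nonparametric critics and error propagation.}
The minimax Bellman loss goes back to \citet{antos2008}, and \citet{chen2019} give a fast-rate analysis for finite classes. \citet{huang2026a} obtain the squared rate $\tO(\en^2)$ for a penalized sigmoid critic with $\zeta>2$. Our critic bound adapts the argument of \citet{chen2019} to ReLU networks and mixing data, and we do not claim its exponent as new. We also use the residual identity of \citet{xie2020} and the occupancy comparison of \citet{kakade2002}. \citet{fan2020} prove nonparametric rates for greedy policies with finitely many actions, where no actor is fitted. \citet{chen2026} prove a lower bound of order $\en$ for estimating $Q^*$, whereas ours concerns the return.

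\paragraph{Generative policies.}
The closest work is \citet{jiao2026}, from which we take the bridge regression and the martingale treatment of discretization. Table~\ref{tab} compares the guarantees. For a robust control problem, \citet{huang2026b} restore regularity of the target under a ReLU critic by Gaussian augmentation. \citet{huang2026a} replace the fitted diffusion by a Langevin sampler; see Remark~\ref{rem:opt}. \citet{vu2026} obtain rates $n^{-2/(\dX+6)}$ and $n^{-2/(\dX+4)}$ for diffusion policies, with $\dX$ the state dimension, when the optimal action is a regular function of the state. We make no such assumption, and the rates are not comparable.

\paragraph{Candidate selection and controlled diffusion.}
Selecting among actions drawn from a behavior model underlies EMaQ \citep{ghasemipour2021} and IDQL \citep{hansen2023}. \citet{zhang2025} train diffusion policies with softmax weights over sampled actions, so the weighting that we use is not new. \citet{huang2025} relate best-of-$N$ selection to coverage. Variance-sensitive Hellinger inequalities yield first-order bounds in bandits and imitation learning \citep{foster2021,foster2024}; our addition is to cancel the variance term against the margin of the selection rule. Approximating the drift of \citet{follmer1985} by a Monte Carlo average of networks is due to \citet{tzen2019}, whose network size depends on Lipschitz constants and on a lower bound for the target density ratio. Ours depends on neither.

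\begin{table}[H]
\centering\small
\caption{Guarantees for a fixed covered comparator, omitting logarithmic factors in the gap and the sample count. Both results assume Bellman smoothness, data coverage, and comparable state occupancies.}
\label{tab}
\begin{tabular}{lll}
\toprule
& SFAC \citep{jiao2026} & Anchored SFAC\\
\midrule
Performance gap & $n^{-\zeta/(2d+4\zeta)}$ & $n^{-\zeta/(d+2\zeta)}$, optimal\\
Criterion & average over iterates & last iterate\\
Rounds & $n^{\zeta/(2d+4\zeta)}$ & $\log n$\\
Observations for gap $\varepsilon$ & $\varepsilon^{-5-2d/\zeta}$ & $\varepsilon^{-2-d/\zeta}$\\
Smooth density required of & every $\pi_k$ and $\bar\pi_{k+1}$ & $\pi_0$\\
Comparator dominated by & every $\bar\pi_{k+1}$ & $\pi_0$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Outline}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:method} describes the method. Section~\ref{sec:theory} states the critic, actor, and performance bounds and the lower bound. Section~\ref{sec:sketch} presents the main lemmas, and Section~\ref{sec:conclusion} concludes. The appendix contains complete proofs.

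\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $\Gs$ for the standard Gaussian measure on $\R^{\dA}$, $x_+=\max\{x,0\}$, and $\chi(x)=x_+-(x-1)_+$. Inequalities between measures hold setwise, and those between policies hold at every state. For a function $q(s,a)$, put $q(s,\pi)=\int q(s,a)\pi(\mathrm da\mid s)$. The squared Hellinger distance $h^2(\nu,\nu')=\int(\sqrt{\mathrm d\nu}-\sqrt{\mathrm d\nu'})^2$ satisfies $h^2(\nu,\nu')\le\KL(\nu\|\nu')$. Constants in $\lesssim$ depend only on $d$, $\zeta$, and the constants in the assumptions. The symbol $\tO$ also hides powers of $\log n$. A quantity is \emph{negligible} if it is $O(n^{-p})$ for every fixed $p$.

\subsection{Markov Decision Process}
The state space is $\mathcal X\subseteq\R^{\dX}$, the action space is $\R^{\dA}$, and $d=\dX+\dA$ with $\dX,\dA\ge1$. The transition kernel is $P$, the initial law is $P_1$, and the discount factor is $\gamma\in[0,1)$. Rewards lie in $[0,1]$ and have mean $r(s,a)$. Put $\Vm=1/(1-\gamma)$. A policy $\pi$ has return $J(\pi)$, action-value function $Q^\pi$, and Bellman operator
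\[
\cT^\pi Q(s,a)=r(s,a)+\gamma\int Q(s',\pi)P(\mathrm ds'\mid s,a).
\]
Its normalized discounted state occupancy $d^\pi$ satisfies
\begin{equation}\label{eq:flow}
d^\pi=(1-\gamma)P_1+\gamma(d^\pi\otimes\pi)P,\qquad (1-\gamma)J(\pi)=\E_{d^\pi\otimes\pi}\,r.
\end{equation}
We call a sequence \emph{mixing} if it is strictly stationary and its $\beta$-mixing coefficients obey $\beta_m\le\bar\beta\exp(-b_0m^\eta)$ for fixed $\bar\beta,b_0,\eta>0$.

\subsection{Deep Neural Networks and H\"older Classes}
Let $\mathcal F(\cD,\cS,B_{\rm par})$ consist of the ReLU networks with at most $\cD$ hidden layers, with width and number of nonzero parameters (the size) at most $\cS$, and with parameters bounded by $B_{\rm par}\ge1$. We use the usual calculus of such networks. Sizes add, up to constant factors, under composition and parallel evaluation. Carrying a scalar through one layer costs $O(1)$ parameters. A maximum of $p$ numbers has size $O(p)$ and depth $O(\log p)$.

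Write $\zeta=r_\zeta+\alpha_\zeta$ with $r_\zeta\in\mathbb N_0$ and $\alpha_\zeta\in(0,1]$. The ball $\mathcal H^\zeta(B)$ contains the functions on $\R^d$ whose derivatives of order at most $r_\zeta$ are bounded by $B$ and whose derivatives of order $r_\zeta$ are $\alpha_\zeta$-H\"older with constant $B$. We use the same symbol for their restrictions to $\mathcal X\times\R^{\dA}$.

\subsection{Schr\"odinger--F\"ollmer Process}
Let $f$ be a positive probability density with respect to $\Gs$. Reweighting Wiener measure on $[0,1]$ by the value of $f$ at the endpoint gives the Schr\"odinger--F\"ollmer (SF) process, whose terminal law is $f\Gs$. With $\sigma=\sqrt{1-t}$ and $Z\sim\Gs$, its drift is
\begin{equation}\label{eq:drift}
\nabla_y\log\E f(y+\sigma Z)=\frac1\sigma\,\frac{\E[Zf(y+\sigma Z)]}{\E f(y+\sigma Z)}.
\end{equation}
Given an endpoint $A$ and an independent $Z'\sim\Gs$, define the bridge position and the rescaled label by
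\begin{equation}\label{eq:bridge}
Y=tA+\sigma\sqrt t\,Z',\qquad U=(A-Y)/\sigma=\sigma A-\sqrt t\,Z'.
\end{equation}
If $A\sim\Gs$, then $Y\sim\mathcal N(0,tI)$ and $U\sim\Gs$ are independent. Hence, if $A\sim f\Gs$,
\begin{equation}\label{eq:joint}
(Y,U)\ \text{has density}\ f(y+\sigma u)\ \text{with respect to}\ \mathcal N(0,tI)\otimes\Gs .
\end{equation}
In particular, $\E[U\mid Y=y]$ is $\sigma$ times the drift \eqref{eq:drift}.

\section{Method}\label{sec:method}
Algorithm~\ref{alg} alternates a critic fit and an actor fit. As in \citet{jiao2026}, we analyze exact, measurably selected empirical optimizers.

\begin{algorithm}[H]
\caption{Anchored Schr\"odinger--F\"ollmer Actor--Critic}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} sampler for $\pi_0$, temperature $\lambda$, group size $L$, grid size $T$, rounds $K$.
\FOR{$k=0,\ldots,K-1$}
\STATE Fit $\widehat Q_k$ to $n$ transitions by \eqref{eq:critic}.
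\STATE At each of $n$ states, draw $L$ endpoints from $\pi_0$. Fit $g_{k+1}$ by \eqref{eq:actor}.
\STATE Let $\pi_{k+1}=\pi_{g_{k+1}}$ be the terminal law of \eqref{eq:euler}.
\ENDFOR
\STATE \textbf{Output:} $\pi_K$.
\end{algorithmic}
\end{algorithm}

\subsection{Action-Value Function Learning}
Given transitions $(s_i,a_i,r_i,s_i')_{i\le n}$ with $(s_i,a_i)\sim\mu_k$, draw $a_i'\sim\pi_k(\cdot\mid s_i')$ and put $y_i(Q)=r_i+\gamma Q(s_i',a_i')$. The critic is
\begin{equation}\label{eq:critic}
\widehat Q_k\in\argmin_{Q\in\cG_1}\max_{O\in\cG_2}\frac1n\sum_{i=1}^n\Big[\big(Q(s_i,a_i)-y_i(Q)\big)^2-\big(O(s_i,a_i)-y_i(Q)\big)^2\Big].
\end{equation}

\subsection{Anchored Schr\"odinger--F\"ollmer Policy Improvement}

\paragraph{Target policy.}
At a state $s$, draw $A_1,\ldots,A_L$ independently from $\pi_0(\cdot\mid s)$ and set
\begin{equation}\label{eq:weights}
w_l=\frac{\exp\{\widehat Q_k(s,A_l)/\lambda\}}{\sum_{l'=1}^L\exp\{\widehat Q_k(s,A_{l'})/\lambda\}}.
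\end{equation}
From now on, $\bar\pi_{k+1}(\cdot\mid s)=\E\sum_lw_l\delta_{A_l}$. If $\pi_0(\cdot\mid s)=f_0(s,\cdot)\Gs$, exchangeability shows that the density of this target with respect to $\Gs$ is
\begin{equation}\label{eq:fbar}
\bar f(s,a)=Lf_0(s,a)\,\E\left[\frac{e^{\widehat Q_k(s,a)/\lambda}}{e^{\widehat Q_k(s,a)/\lambda}+\sum_{l=2}^Le^{\widehat Q_k(s,A_l)/\lambda}}\right].
\end{equation}
Thus $\bar\pi_{k+1}\le L\pi_0$ at every temperature. Because the endpoints come from $\pi_0$, an action that one fitted actor misses remains available in the next round.

\paragraph{Weighted bridge regression.}
Let $t_j=j/T$, $\sigma_j=\sqrt{1-t_j}$, and $H_T=\sum_{j=1}^T1/j$. Take states $S_1,\ldots,S_n$ from the state marginal $\mu_{k,\mathcal X}$ of $\mu_k$. For each $i$, draw endpoints $A_{il}$ with weights $w_{il}$ as above, a Gaussian vector $Z_i'$, and an index $j_i\in\{0,\ldots,T-1\}$ with $\PP(j_i=j)=1/\{H_T(T-j)\}$. Form $(Y_{il},U_{il})$ by \eqref{eq:bridge} at time $t_{j_i}$, and put $X_{il}=(S_i,Y_{il},\sigma_{j_i})$. The actor is
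\begin{equation}\label{eq:actor}
g_{k+1}\in\argmin_{g\in\cG_3}\frac1n\sum_{i=1}^n\sum_{l=1}^Lw_{il}\|g(X_{il})-U_{il}\|_2^2 .
\end{equation}
In terms of the drift $g/\sigma$, the population loss is $1/H_T$ times the uniform-time bridge loss with endpoints from $\bar\pi_{k+1}$. The rescaling only controls its variance near $t=1$. The endpoints cost no environment interaction, and no critic gradient is used.

\paragraph{Euler--Maruyama sampling.}
The policy $\pi_g(\cdot\mid s)$ is the law of $\widetilde Y_T$, where $\widetilde Y_0=0$ and
\begin{equation}\label{eq:euler}
\widetilde Y_{j+1}=\widetilde Y_j+\frac{g(s,\widetilde Y_j,\sigma_j)}{T\sigma_j}+\frac{Z_{j+1}}{\sqrt T},\qquad Z_j\overset{\rm i.i.d.}{\sim}\Gs .
\end{equation}

\section{Theoretical Analysis}\label{sec:theory}
Fix $\kappa\in[1,\en^{-2}]$, which may depend on $n$. Throughout, we take
\[
R=\log n,\qquad L=\lceil4\kappa\log n\rceil,\qquad\lambda=\en,\qquad T=\lceil\en^{-3-2/\zeta}\rceil\le\lceil n^{3/2}\rceil,
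\]
and use the classes
\begin{align*}
\cG_1=\cG_2&=\big\{Q\in\mathcal F(c_1\log n,\cS_1,c_1n):\ 0\le Q\le\Vm,\ \mathrm{Lip}(Q)\le c_1\en^{-1/\zeta}\big\},\\
\cG_3&=\big\{g\in\mathcal F(c_3\log n,\cS_3,n^{c_3}):\ g\text{ takes values in }[-R,R]^{\dA}\big\},\\
\cS_1&=c_1n\en^2(\log n)^{d+1},\qquad \cS_3=c_3\sqrt\kappa\,n\en(\log n)^{d+3}.
\end{align*}
The constants $c_1$, $c_3$, and $n_0$ are chosen sufficiently large, in this order, and $n\ge\max\{n_0,\Vm\}$. In particular, $L\le n$. None of these constants depends on $\kappa$. Let $\Pi$ be a family of policies containing $\pi_0$ and every $\pi_g$ with $g\in\cG_3$.

\subsection{Convergence Rate of Action-Value Estimation}

\begin{assumption}\label{ass:data}
Conditionally on the past, the transitions of round $k$ form a mixing sequence with $(s_i,a_i)\sim\mu_k$, with $(r_i,s_i')$ generated by the environment, and with $\E\exp(c_\mu\|(s_i,a_i,s_i')\|_2^2)\le C_\mu$. Conditionally on the past and on $\widehat Q_k$, the actor states form a mixing sequence with marginal $\mu_{k,\mathcal X}$.
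\end{assumption}

\begin{assumption}\label{ass:bellman}
For all $\pi\in\Pi$ and $Q\in\cG_1$, both $Q^\pi$ and $\cT^\pi Q$ belong to $\mathcal H^\zeta(B_{\rm H})$.
\end{assumption}

\begin{theorem}[Critic error]\label{thm:critic}
Let $\cE_k=\|\widehat Q_k-\cT^{\pi_k}\widehat Q_k\|_{L^2(\mu_k)}$. Under Assumptions~\ref{ass:data} and~\ref{ass:bellman}, uniformly in $k$,
\[
\E\,\cE_k^2\le\Vm^2\,\tO\big(n^{-2\zeta/(d+2\zeta)}\big).
\]
\end{theorem}

\begin{remark}
The law $\mu_k$ may depend on earlier rounds. Assumption~\ref{ass:bellman} holds for all policies if $r$ and the transition density are $\zeta$-H\"older in $(s,a)$, with a H\"older constant that is integrable in the next state. Both assumptions parallel those of Theorem~4.1 in \citet{jiao2026}, whose proof bounds $\E\,\cE_k^2$ by $\tO(\en)$.
\end{remark}

\subsection{Error Bound for the Anchored SF Actor}

\begin{assumption}\label{ass:init}
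The initial policy is $\pi_0(\cdot\mid s)=f_0(s,\cdot)\Gs$, where $f_0\in\mathcal H^\zeta(B_f)$ is $B_f$-Lipschitz in the action and $f_0\ge c_f>0$.
\end{assumption}

\begin{theorem}[Actor error]\label{thm:actor}
Let $\cK_{k+1}=\E_{S\sim\mu_{k,\mathcal X}}\KL(\bar\pi_{k+1}(\cdot\mid S)\|\pi_{k+1}(\cdot\mid S))$. Under Assumptions~\ref{ass:data} and~\ref{ass:init}, uniformly in $k$,
\[
\E\,\cK_{k+1}\le\tO\big(\sqrt\kappa\,n^{-\zeta/(d+2\zeta)}\big).
\]
\end{theorem}

Assumption~4.4 of \citet{jiao2026} asks that the Gaussian density ratios of all policies and targets be bounded below and lie in a ball of $\mathcal H^{2\zeta+2}$. Its requirement on $\pi_0$ alone implies Assumption~\ref{ass:init}. The next result explains why the rest of it has to be removed.

\begin{proposition}[Smooth tilts by a ReLU critic are trivial]\label{prop:degenerate}\leavevmode
\begin{enumerate}
\item[(a)] Let $\widehat Q_k$ be a bounded ReLU network. Suppose that, at a state $s$, both policies in \eqref{eq:tilt} have positive $C^1$ densities on $\R^{\dA}$. Then $\widehat Q_k(s,\cdot)$ is constant, and the two policies coincide at $s$.
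\item[(b)] Under the hypotheses of Theorem~4.3 of \citet{jiao2026}, every iterate of unmodified SFAC, including $\pi_0$, satisfies $\E[J(\pi^\star)-J(\pi_k)]\le(1-\gamma)^{-1}\tO(\en)$.
\end{enumerate}
\end{proposition}

\begin{remark}
Part (b) doubles the exponent for the original algorithm under the original hypotheses. It also shows that those hypotheses apply only when the initial policy already meets the bound. The next theorem has no such restriction.
\end{remark}

\subsection{Overall Policy-Performance Guarantee}

\begin{assumption}\label{ass:cover}
There is $\Cc\ge1$ such that, for all $\pi,\pi'\in\Pi$ and all $k$, almost surely,
\[
d^\pi\le\Cc\,d^{\pi'},\qquad d^\pi\otimes\pi_0\le\Cc\,\mu_k .
\]
\end{assumption}

\begin{theorem}[Overall convergence rate]\label{thm:main}
Suppose that Assumptions~\ref{ass:data}--\ref{ass:cover} hold, and let $\pi^\star\in\Pi$ satisfy $\pi^\star\le\kappa\pi_0$. Then, for every $K\ge0$,
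\begin{equation}\label{eq:main}
\E\big(J(\pi^\star)-J(\pi_K)\big)_+\le\frac{(1-1/\Cc)^K}{1-\gamma}+\frac1{(1-\gamma)^2}\,\tO\Big(\sqrt\kappa\,n^{-\frac{\zeta}{d+2\zeta}}\Big).
\end{equation}
For $K\ge\Cc\log n$, the second term dominates.
\end{theorem}

\begin{remark}
Averaging \eqref{eq:main} over the first $K$ iterates replaces its first term by $\Cc/\{K(1-\gamma)\}$, which gives a bound of the earlier form with twice the exponent. The occupancy comparison is the state part of Assumption~4.5 of \citet{jiao2026}, imposed here on $\Pi$ rather than on the realized targets. The data need to cover only the actions of $\pi_0$, whereas their Assumption~4.1 covers the actions of every iterate.

Assumption~\ref{ass:cover} can be checked before the algorithm is run. If $P(\cdot\mid s,a)\le C'P_1$ for all $(s,a)$, then \eqref{eq:flow} gives $(1-\gamma)P_1\le d^\pi\le C'P_1$ for every policy. It then suffices that a fixed fraction of each $\mu_k$ come from $d^{\pi_0}\otimes\pi_0$. The constants $\Cc$ and $B_{\rm H}$ may depend on $\gamma$, so we make no claim about the optimal horizon dependence.
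\end{remark}

Letting $\kappa$ grow removes the likelihood-ratio condition on the comparator.

\begin{corollary}[Comparators without a density]\label{cor:opt}
Suppose that Assumptions~\ref{ass:data}--\ref{ass:cover} hold with $\Pi$ the set of all policies. Let $\pi^{\rm opt}$ be any policy, possibly deterministic, with actions in $[-B_a,B_a]^{\dA}$. Put $\zeta_2=\min\{\zeta,2\}$ and take $\kappa=c\,\en^{-2\dA/(2\zeta_2+\dA)}$ with $c$ sufficiently large. For $K\ge\Cc\log n$, with constants that also depend on $B_a$,
\[
\E\big[J(\pi^{\rm opt})-J(\pi_K)\big]\le\frac1{(1-\gamma)^2}\,\tO\Big(\en^{\,2\zeta_2/(2\zeta_2+\dA)}\Big).
\]
\end{corollary}

\begin{remark}\label{rem:opt}
For $\zeta\ge2$, the power of $\en$ is $4/(\dA+4)$, and no concavity is needed. For a Langevin actor on a cube, with $\zeta>2$ and strong concavity in the action, \citet{huang2026a} obtain the power $\max\{2/(\dA+2),\,2(\zeta-1)/(\zeta(\dA+1))\}$. Ours is larger whenever $\dA\ge2$, although the coverage conditions of the two results differ. Exponents of the same form arise in the smoothed-coverage analysis of fitted $Q$-iteration by \citet{haussmann2026}. We do not claim that Corollary~\ref{cor:opt} is optimal.
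\end{remark}

\subsection{Minimax Lower Bound}

\begin{theorem}[Lower bound]\label{thm:lower}
There are constants $\kappa_0,c,N_0$, depending only on the dimensions and on $\zeta$, with the following property. For every $N\ge N_0$, there is a finite family of decision processes that satisfy Assumptions~\ref{ass:data}--\ref{ass:cover} with $\Pi$ the set of all policies, $\pi_0=\Gs$, $\mu_k=P_1\otimes\Gs$, $\Cc=1$, and $B_{\rm H}=\Vm$. Each has an optimal policy $\pi^\star\le\kappa_0\pi_0$. Every policy $\widehat\pi$ computed from $N$ independent transitions with design $P_1\otimes\Gs$ satisfies, for some member of the family,
\[
\E\big[J(\pi^\star)-J(\widehat\pi)\big]\ge\frac c{1-\gamma}(N\log N)^{-\frac\zeta{d+2\zeta}}.
\]
\end{theorem}

\begin{remark}
Anchored SFAC uses $N=2nK=O(n\log n)$ observations. For fixed $\kappa\ge\kappa_0$, Theorem~\ref{thm:main} is therefore optimal in the total sample size up to logarithms, among all learning rules. The lower bound uses one design that our assumptions allow. It does not exclude faster rates for a learner who may choose the design.
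\end{remark}

\section{Proof Sketches}\label{sec:sketch}
In Sections~\ref{sec:sk-critic} and~\ref{sec:sk-actor}, we condition on everything that precedes the fit under study.

\subsection{Proof Sketch of Theorem~\ref{thm:critic}}\label{sec:sk-critic}
The minimax loss is a difference of two excess squared losses. Each has second moment bounded by a multiple of its mean, so the statistical error is of order $\cS/n$ rather than $\sqrt{\cS/n}$.

\begin{lemma}[Critic oracle inequality]\label{lem:oracle}
Let $\cG_1,\cG_2$ be any subsets of $\mathcal F(\cD,\cS,B_{\rm par})$ with outputs bounded by $B\ge1$. Suppose that the transitions are mixing and $\E\|(s_1,a_1,s_1',a_1')\|_\infty\le n$. With norms in $L^2(\mu_k)$,
\begin{align*}
\E\,\cE_k^2\lesssim{}&\inf_{Q\in\cG_1}\|Q-\cT^{\pi_k}Q\|^2+\sup_{Q\in\cG_1}\inf_{O\in\cG_2}\|O-\cT^{\pi_k}Q\|^2\\
&+\frac{B^2\cS\cD\log(n\cS\cD B_{\rm par})(\log n)^{1/\eta}}n .
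\end{align*}
\end{lemma}

\subsection{Proof Sketch of Theorem~\ref{thm:actor}}\label{sec:sk-actor}
For $x=(s,y,\sigma)$, put
\[
F_0(x)=\E\bar f(s,y+\sigma Z),\qquad\bar g(x)=\E[Z\bar f(s,y+\sigma Z)]/F_0(x).
\]
Let $\nu_0$ be the law of $(S,\sqrt{t_j}\,Z,\sigma_j)$, where $S\sim\mu_{k,\mathcal X}$ and $j$ is the random time index. By \eqref{eq:joint}, the weighted regression inputs have law $F_0\nu_0$, and the regression function is $\bar g$. Write $\|g\|_*^2=\int\|g\|_2^2F_0\dd\nu_0$.

\paragraph{Error decomposition.}
The following bound is the path-space argument of \citet{jiao2026} in our scaling.

\begin{lemma}\label{lem:path}
If $\bar f$ is bounded and $\log\bar f(s,\cdot)$ is $\Gamma$-Lipschitz for every $s$, then every bounded measurable $g$ satisfies
\[
\E_{S\sim\mu_{k,\mathcal X}}\KL\big(\bar\pi_{k+1}(\cdot\mid S)\|\pi_g(\cdot\mid S)\big)\le\frac{H_T}2\|g-\bar g\|_*^2+\frac{\Gamma^2}{2T}.
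\]
\end{lemma}

\paragraph{Approximation error.}
The constant $\Gamma$ grows polynomially in $n$, so we do not use it to approximate $\bar g$. Instead, we write $\bar f$ as a multiple of the probability that an action beats a random threshold. A small network can test this event. Averaging over $M$ thresholds estimates the numerator and denominator of $\bar g$, with variances proportional to $F_0/M$. Since $F_0$ is also the design density, small denominators do no harm.

\begin{lemma}[Actor approximation error]\label{lem:actor-app}
Suppose that Assumptions~\ref{ass:data} and~\ref{ass:init} hold. For every $\widehat Q_k\in\cG_1$ and every integer $1\le M\le n$, there is a ReLU network $g$ with values in $[-R,R]^{\dA}$, size $O(ML\cS_1\log n)$, depth $O(\log n)$, and parameters $n^{O(1)}$, such that
\[
\|g-\bar g\|_*^2\le\tO(M^{-1}+\en).
\]
\end{lemma}

The statistical error for networks of this size is $\tO(M\kappa\en^2)$. Taking $M\asymp1/(\sqrt\kappa\,\en)$ balances the two errors.

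\subsection{Proof Sketch of Theorem~\ref{thm:main}}
Fix a state and omit it from the notation. A \emph{selection law} is the law of $A_I$, where $A_1,\ldots,A_L$ are independent draws from $\pi_0$ and $I$ is any random index. Every target is a selection law, and so is $\bar\pi_0:=\pi_0$.

\begin{lemma}[Improvement with linear actor error]\label{lem:improve}
Let $q$ take values in $[0,\Vm]$, and let $\bar\pi^+$ be the selection law with weights proportional to $e^{q(A_l)/\lambda}$. Let $\bar\pi$ be any selection law, let $\pi^\star\le\kappa\pi_0$, and let $L\ge4\kappa$. For all action laws $\pi,\pi^+$ and all $\theta\in(0,1]$,
\begin{align*}
q(\pi^+)-q(\pi)\ge{}&\theta\{q(\pi^\star)-q(\pi)\}-\frac{8\Vm}\theta\big\{h^2(\bar\pi,\pi)+h^2(\bar\pi^+,\pi^+)\big\}\\
&-2\lambda\log L-2\Vm e^{-L/(4\kappa)}.
\end{align*}
\end{lemma}

The proof works one level set of $q$ at a time. If the best of $L$ draws exceeds a level with probability $m$, the comparator does so with probability at most about $m-\frac12\min\{m,1-m\}$. A Hellinger error $h$ moves a probability $m$ by at most $2h\sqrt{\min\{m,1-m\}}+h^2$. The margin absorbs the square root, and only $h^2$ remains.

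\begin{lemma}[Residual identity; \citealp{xie2020}]\label{lem:identity}
For a bounded $q$, policies $\pi,\pi'$, and $\delta=q-\cT^\pi q$,
\[
(1-\gamma)\{J(\pi')-J(\pi)\}=\E_{d^{\pi'}}[q(S,\pi')-q(S,\pi)]-\E_{d^{\pi'}\otimes\pi'}\delta+\E_{d^\pi\otimes\pi}\delta .
\]
\end{lemma}

Let $\Delta_k=J(\pi^\star)-J(\pi_k)$ and $\cK_0=0$. We apply Lemma~\ref{lem:improve} with $\theta$ proportional to $\mathrm dd^{\pi^\star}/\mathrm dd^{\pi_{k+1}}$. Together with Lemma~\ref{lem:identity}, this gives the pathwise recursion
\begin{equation}\label{eq:recursion}
\Delta_{k+1}\le\Big(1-\frac1\Cc\Big)\Delta_k+\frac{8\sqrt{\Cc L}\,\cE_k+16\Cc^3\Vm(\cK_k+\cK_{k+1})+2\lambda\log L+2\Vm/n}{1-\gamma}.
\end{equation}

\section{Conclusion}\label{sec:conclusion}
A diffusion actor fitted by bridge regression can attain the minimax rate for policy learning. Anchored SFAC does so at its last iterate, after logarithmically many rounds, without smoothness of its targets.

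The gain is statistical. Compared with \citet{jiao2026}, we use a larger actor network, a finer Euler grid, and $L$ endpoints per state. Like them, we do not analyze the optimization of the networks, and we report no experiments. Whether the unanchored recursion \eqref{eq:tilt} attains the same rate outside the degenerate case of Proposition~\ref{prop:degenerate} remains open.

\appendix
\numberwithin{equation}{section}
\section*{Appendix}
Appendices~\ref{app:critic}, \ref{app:actor}, and~\ref{app:overall} treat the critic, the actor, and policy performance. Appendix~\ref{app:lower} proves the lower bound, and Appendix~\ref{app:aux} collects standard tools. We write $P_n$ and $P$ for empirical and population means of a loss, and $\mathcal Z=[-3R,3R]^d$.

\section{Proofs for Action-Value Function Learning}\label{app:critic}

\subsection{Proof of Lemma~\ref{lem:oracle}}
\begin{proof}
Write $\cT=\cT^{\pi_k}$, $z=(s,a)$, $z'=(s',a')$, and $y_Q=r+\gamma Q(z')$. For $Q\in\cG_1$ and $f\in\cG_1\cup\cG_2$, let
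\[
e_{f,Q}=(f(z)-y_Q)^2-(\cT Q(z)-y_Q)^2=(f-\cT Q)(z)\,\{f(z)+\cT Q(z)-2y_Q\}.
\]
Since $\cT Q(z)=\E[y_Q\mid z]$, we have $Pe_{f,Q}=\|f-\cT Q\|^2$. Since $|y_Q|,|\cT Q|\le2B$, we have $|e_{f,Q}|\le49B^2$ and $Pe_{f,Q}^2\le49B^2Pe_{f,Q}$.

Replace $f$ and $Q$ by their representatives from Lemma~\ref{lem:cover} at accuracy $n^{-2}$. This changes $e_{f,Q}$ by at most a constant times
\[
Bn^{-2}\big(1+\|z\|_\infty+\|z'\|_\infty+\E[\|z'\|_\infty\mid z]\big),
\]
whose mean is $O(B/n)$. Appending independent randomness to each observation does not increase the mixing coefficients. By Lemma~\ref{lem:conc}, all these functions satisfy $|P_ne-Pe|\le\frac12Pe+\Xi$, where $\E\Xi$ is at most a constant times the last term in the statement.

The empirical objective at $(Q,O)$ equals $P_ne_{Q,Q}-P_ne_{O,Q}$. For any $Q\in\cG_1$ and $O\in\cG_2$, optimality of $\widehat Q_k$ gives
\begin{align*}
\tfrac12\cE_k^2-\tfrac32\|O-\cT\widehat Q_k\|^2-2\Xi
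&\le P_ne_{\widehat Q_k,\widehat Q_k}-P_ne_{O,\widehat Q_k}\\
&\le\max_{O'\in\cG_2}\{P_ne_{Q,Q}-P_ne_{O',Q}\}\le\tfrac32\|Q-\cT Q\|^2+2\Xi .
\end{align*}
Optimize over $Q$ and $O$, and take expectations.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:critic}}
\begin{proof}
Here and below, $\pi_0$ is the initial policy of Assumption~\ref{ass:init}; this proof uses only its Gaussian tails. Since $\sum_{j<T}(T\sigma_j)^{-1}=\sum_{i=1}^T(Ti)^{-1/2}\le2$, an action from $\pi_g$ is a standard Gaussian vector plus a vector in $[-2R,2R]^{\dA}$. Also $\pi_0\le B_f\Gs$. By Assumption~\ref{ass:data} and $R=\log n$, both $z$ and $z'$ lie in $\mathcal Z$ except with negligible probability, and their mean norms are $O(\log n)$.

By Lemma~\ref{lem:holder} and clipping to $[0,\Vm]$, each of the functions $Q^{\pi_k}$ and $\cT^{\pi_k}Q$, $Q\in\cG_1$, is within $\en$ of a member of $\cG_1$ at all state--action pairs in $\mathcal Z$. Let $Q^\circ$ be the approximant of $Q^{\pi_k}$. The Bellman equation and Jensen's inequality give
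\[
\|Q^\circ-\cT^{\pi_k}Q^\circ\|^2\le2\E(Q^\circ-Q^{\pi_k})^2(z)+2\E(Q^\circ-Q^{\pi_k})^2(z')\lesssim\Vm^2\en^2 .
\]
The second approximation term in Lemma~\ref{lem:oracle} obeys the same bound. The last term is $\Vm^2\tO(\cS_1/n)=\Vm^2\tO(\en^2)$.
\end{proof}

\section{Proofs for the Anchored SF Actor}\label{app:actor}
Throughout this section, $Q=\widehat Q_k\in\cG_1$ is fixed and $\Lambda=LB_f$. Thus $0<\bar f\le\Lambda\lesssim n$.

\subsection{Proof of Lemma~\ref{lem:path}}
\begin{proof}
Fix $s$ and write $f=\bar f(s,\cdot)$. Let $(Y_t)$ be the coordinate process, and let $\overline\PP$ have density $f(Y_1)$ with respect to Wiener measure. Its density process is $F_0(s,Y_t,\sqrt{1-t})$. By It\^o's formula, Girsanov's theorem, and Bayes' rule, $Y$ has drift
\[
b_t=\frac{\bar g(s,Y_t,\sqrt{1-t})}{\sqrt{1-t}}=\E_{\overline\PP}[\nabla\log f(Y_1)\mid\mathcal F_t]
\]
under $\overline\PP$. This is a martingale bounded by $\Gamma$.

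The interpolated Euler scheme has the bounded drift $\widetilde b_j=g(s,Y_{t_j},\sigma_j)/\sigma_j$ on $[t_j,t_{j+1})$. Data processing, Girsanov's formula, and orthogonality of martingale increments give
\begin{align*}
2\KL(\bar\pi_{k+1}\|\pi_g)&\le\sum_j\int_{t_j}^{t_{j+1}}\E_{\overline\PP}\|b_t-\widetilde b_j\|_2^2\dd t\\
&\le\frac1T\sum_j\E_{\overline\PP}\|b_{t_{j+1}}-b_{t_j}\|_2^2+\sum_j\frac{\E_{\overline\PP}\|(g-\bar g)(s,Y_{t_j},\sigma_j)\|_2^2}{T-j}.
\end{align*}
The first term is at most $\Gamma^2/T$. Under $\overline\PP$, the variable $Y_{t_j}$ has density $F_0(s,\cdot,\sigma_j)$ with respect to $\mathcal N(0,t_jI)$. The second term therefore averages over $s$ to $H_T\|g-\bar g\|_*^2$.
\end{proof}

\subsection{A randomized network representation of the target}

\begin{lemma}\label{lem:repr}
There are independent random seeds $\xi,\xi'$, functions $I=I_{\xi,\xi'}$ with values in $\{0,1\}$ and $W=W_{\xi,\xi'}$ with values in $[0,1]$, and a deterministic function $\phi$, all of $(s,a)$, with the following properties.
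\begin{enumerate}
\item[(a)] $0\le\bar f(s,a)-\Lambda\E I(s,a)\le\Lambda n^{-3}$.
\item[(b)] $\Lambda\E[I(s,a)\mid\xi]\le\phi(s,a)$, and $\int\phi(s,a)\Gs(\mathrm da)\lesssim\log n$.
\item[(c)] If $\|s\|_\infty\le R$ and $Z\sim\Gs$ is independent of the seeds, then $\Lambda\PP\{W(s,Z)\ne I(s,Z)\}\lesssim\en\log^4n$.
\item[(d)] $W$ is a network of size $O(\cS_1)$ applied to $(s,a,\widetilde\tau_\xi(s))$, where $\widetilde\tau_\xi$ is a scalar network of size $O(L\cS_1\log n)$ that depends only on $\xi$. Both have depth $O(\log n)$ and parameters $n^{O(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The indicator.}
Let $\xi=(Z_{li},V_{li},G_l)_{2\le l\le L,\,i\ge1}$ and $\xi'=(V,G)$. All entries are independent. The $Z_{li}$ have law $\Gs$, the $V$'s are uniform on $[0,1]$, and the $G$'s are standard Gumbel variables. In group $l$, proposal $i$ is \emph{accepted} if $V_{li}<f_0(s,Z_{li})/B_f$, an event of probability $1/B_f$. The first accepted proposal $A_l(s)$ has law $\pi_0(\cdot\mid s)$. Put
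\[
\tau(s)=\max_{2\le l\le L}\{Q(s,A_l(s))+\lambda G_l\}.
\]
The Gumbel-max identity and \eqref{eq:fbar} give
\begin{equation}\label{eq:gumbel}
\bar f(s,a)=\Lambda\,\PP\{V<f_0(s,a)/B_f,\ Q(s,a)+\lambda G>\tau(s)\}.
\end{equation}
Let $\alpha=\min\{1,\,6B_f\log n/(c_f(L-1))\}$, so that $\Lambda\alpha\lesssim\log n$. Define $u(s)$ by $\PP\{Q(s,Z)+\lambda G>u(s)\}=\alpha$, with $u=-\infty$ if $\alpha=1$. Set
\begin{align*}
I(s,a)&=\one\{V<f_0(s,a)/B_f\}\,\one\{Q(s,a)+\lambda G>\max(\tau(s),u(s))\},\\
\phi(s,a)&=\Lambda\,\PP\{Q(s,a)+\lambda G>u(s)\}.
\end{align*}
Then (b) holds, since $\int\phi(s,\cdot)\dd\Gs=\Lambda\alpha$.

Let $p=\lceil4B_f\log n\rceil$. Call group $l$ \emph{ambiguous} if $|V_{li}-f_0(s,Z_{li})/B_f|\le2\en$ for some $i\le p$. Call it \emph{high} if $Q(s,Z_{li})+\lambda G_l>u(s)$ for some $i\le p$. A group is high with probability at most $p\alpha$. Given its Gaussian and Gumbel variables, it is ambiguous with probability at most $4p\en$, which is at most $c_f/(2B_f)$ for $n\ge n_0$.

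Call a group \emph{good} if it is unambiguous, its first proposal is accepted, and $Q(s,Z_{l1})+\lambda G_l>u(s)$. Each group is good with probability at least $\alpha c_f/(2B_f)$. If $\alpha<1$, then
\begin{equation}\label{eq:good}
\PP(\text{no group is good})\le\exp\{-(L-1)\alpha c_f/(2B_f)\}=n^{-3}.
\end{equation}
A good group forces $\tau(s)>u(s)$, and this inequality is automatic if $\alpha=1$. Together with \eqref{eq:gumbel}, this proves (a).

\emph{The network.}
By Lemma~\ref{lem:holder}, there is a network $\widetilde f$ of size $O(\cS_1)$ within $\en$ of $f_0/B_f$ on $\mathcal Z$. For $i\le p$, define
\begin{align*}
\iota_{li}(s)&=\chi\big((\widetilde f(s,Z_{li})-V_{li})/\en\big),\\
q_l(s)&=\max_{i\le p}\Big\{Q(s,Z_{li})-\Vm(1-\iota_{li}(s))-\Vm\sum_{i'<i}\iota_{li'}(s)\Big\},\\
\widetilde\tau_\xi(s)&=\max_{2\le l\le L}\{q_l(s)+\lambda G_l\},\\
W(s,a)&=\Big[\chi\big((\widetilde f(s,a)-V)/\en\big)+\chi\big(n^4\{Q(s,a)+\lambda G-\widetilde\tau_\xi(s)\}\big)-1\Big]_+ .
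\end{align*}
Say that a seed is \emph{out of range} if it contains a Gumbel variable of absolute value above $n$, or a proposal $Z_{li}$ with $i\le p$ and $\|Z_{li}\|_\infty>R$. If $\xi$ is out of range, redefine $\widetilde\tau_\xi=0$. If either seed is out of range, redefine $W=0$. The threshold network uses at most $Lp$ copies of $Q$ and of $\widetilde f$, and $O(Lp\log n)$ further parameters. This proves (d).

\emph{Comparison.}
Fix $\|s\|_\infty\le R$. Discard the following events, which have total probability $O(n^{-3})$.
\begin{itemize}
\item A seed is out of range, or $\|Z\|_\infty>R$. This is negligible.
\item Some group accepts none of its first $p$ proposals. This has probability at most $Ln^{-4}$.
\item $\alpha<1$ and no group is good; see \eqref{eq:good}.
\item $Q(s,Z)+\lambda G-\widetilde\tau_\xi(s)\in[0,n^{-4}]$. This has probability at most $n^{-4}/\lambda$, because the Gumbel density is at most one.
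\end{itemize}
In an unambiguous group, $\iota_{li}$ is now the acceptance indicator. The first accepted proposal contributes $Q(s,A_l(s))\ge0$ to the maximum defining $q_l$, and the others contribute at most zero. Hence $q_l=Q(s,A_l(s))$ in every unambiguous group. In particular, both $\tau(s)$ and $\widetilde\tau_\xi(s)$ exceed $u(s)$.

In every group, $q_l\le\max_{i\le p}Q(s,Z_{li})$. A group that is not high therefore contributes at most $u(s)$ to either threshold. It follows that $\widetilde\tau_\xi(s)=\tau(s)$ unless some group is both ambiguous and high. That event depends only on $\xi$ and has probability at most $4Lp^2\alpha\en$.

If $Q(s,Z)+\lambda G\le u(s)$, then $W=I=0$. Otherwise, $W=I$ unless $\widetilde\tau_\xi(s)\ne\tau(s)$ or $|V-f_0(s,Z)/B_f|\le2\en$. Conditioning on $(Z,G)$ gives
\[
\PP\{W(s,Z)\ne I(s,Z)\}\le\alpha\,(4Lp^2\alpha\en+4\en)+O(n^{-3}).
\]
Multiply by $\Lambda$ and use $L\alpha\le\Lambda\alpha\lesssim\log n$ to obtain (c).
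\end{proof}

\subsection{Proof of Lemma~\ref{lem:actor-app}}
\begin{proof}
\emph{Truncation.}
Put $\Psi_0(z)=\one\{\|z\|_\infty\le R\}$. For $1\le i\le\dA$, put
\[
\Psi_i(z)=z_i\Psi_0(z),\qquad F_i(x)=\E[\Psi_i(Z)\bar f(s,y+\sigma Z)],\qquad g_i^\circ=F_i/F_0 .
\]
By \eqref{eq:joint}, $g^\circ$ is the regression function of the truncated label $U\Psi_0(U)$. Hence $|g_i^\circ|\le R$. By Jensen's inequality,
\begin{equation}\label{eq:trunc}
\|g^\circ-\bar g\|_*^2\le\Lambda\,\E\big[\|Z\|_2^2\one\{\|Z\|_\infty>R\}\big],
\end{equation}
which is negligible. States with $\|s\|_\infty>R$ contribute negligibly to $\|g-g^\circ\|_*^2$ when $g$ is bounded by $R$. All integrals below are over $\|s\|_\infty\le R$.

\emph{Monte Carlo averages.}
Draw $M$ independent seeds $\xi_m$. For each $m$, draw $L$ independent pairs $(\xi'_{mj},\bar Z_{mj})$ with $\bar Z_{mj}\sim\Gs$. For $0\le i\le\dA$, let
\[
\widehat F_i(x)=\frac\Lambda{ML}\sum_{m=1}^M\sum_{j=1}^L\Psi_i(\bar Z_{mj})\,I_{\xi_m,\xi'_{mj}}(s,y+\sigma\bar Z_{mj}),
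\]
and define $\widetilde F_i$ in the same way with $W$ in place of $I$.

Let $D_\xi(x)=\Lambda\E[I(s,y+\sigma Z)\mid\xi]$ and $\Phi(x)=\E\phi(s,y+\sigma Z)$. Lemma~\ref{lem:repr}(a,b) gives $\E D_\xi\le F_0$ and $D_\xi\le\Phi$. Conditioning on the seeds $\xi_m$, we obtain
\begin{equation}\label{eq:var}
\operatorname{Var}\widehat F_i(x)\le\frac{R^2}M\Big(\E D_\xi^2+\frac\Lambda L\E D_\xi\Big)\le\frac{R^2}M\{\Phi(x)+B_f\}F_0(x).
\end{equation}
Under $\nu_0$, the vector $y+\sigma Z$ has law $\Gs$ given $(s,\sigma)$. Lemma~\ref{lem:repr} therefore also gives
\begin{equation}\label{eq:l1}
\int\Phi\dd\nu_0\lesssim\log n,\qquad|\E\widehat F_i-F_i|\lesssim Rn^{-2},\qquad\int\E|\widetilde F_i-\widehat F_i|\dd\nu_0\lesssim R\en\log^4n .
\end{equation}

\emph{The ratio.}
For $i\ge1$, let $\widetilde g_i=\widetilde F_i/(\widetilde F_0+\en)$. Then $|\widetilde g_i|\le R$ and
\[
F_0(\widetilde g_i-g_i^\circ)=(F_0-\widetilde F_0-\en)\widetilde g_i+\widetilde F_i-F_i .
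\]
With $e=|\widetilde g_i-g_i^\circ|\le2R$, it follows that $F_0e\le E_1+E_2$, where
\[
E_1=R\sum_{i'\in\{0,i\}}|\widehat F_{i'}-\E\widehat F_{i'}|,\qquad
E_2=R\en+R\sum_{i'\in\{0,i\}}\big(|\E\widehat F_{i'}-F_{i'}|+|\widetilde F_{i'}-\widehat F_{i'}|\big).
\]
Since $E_1e\le\frac12F_0e^2+E_1^2/(2F_0)$, we get
\[
F_0e^2\le E_1^2/F_0+4RE_2 .
\]
The factor $F_0$ in \eqref{eq:var} cancels the denominator. By \eqref{eq:var} and \eqref{eq:l1}, $\E\|\widetilde g-g^\circ\|_*^2\le\tO(M^{-1}+\en)$. Fix a realization of the seeds that satisfies this bound.

\emph{Realization by a network.}
The map $x\mapsto(s,y+\sigma\bar Z_{mj})$ is linear, and only terms with $\|\bar Z_{mj}\|_\infty\le R$ occur. Each threshold network is shared by $L$ terms. By Lemma~\ref{lem:repr}(d), the vector $(\widetilde F_i)_{i}$ is a network of size $O(ML\cS_1\log n)$.

To divide, let $\varrho=2R/M$, $v=\widetilde F_0+\en$, and
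\[
g_i=-R+\varrho\sum_{j=0}^{M-1}\chi\left(\frac{\widetilde F_i-(-R+j\varrho)v}{\varrho\,\en}\right)\in[-R,R].
\]
Since $v\ge\en$, the $j$th summand is $0$ when $\widetilde g_i\le-R+j\varrho$ and is $1$ when $\widetilde g_i\ge-R+(j+1)\varrho$. Hence $|g_i-\widetilde g_i|\le2R/M$. This step adds $O(M)$ parameters of polynomial magnitude. Combining the bounds with \eqref{eq:trunc} proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:actor}}
\begin{proof}
Take $M=\lceil1/(\sqrt\kappa\,\en)\rceil\le2/(\sqrt\kappa\,\en)$. For large $c_3$, the network $g^*$ of Lemma~\ref{lem:actor-app} lies in $\cG_3$, and $\|g^*-g^\circ\|_*^2\le\tO(\sqrt\kappa\,\en)$.

Regard one state, with its endpoints, time, and noise, as one observation. Put $U_l^\circ=U_l\Psi_0(U_l)$ and
\[
e_g=\sum_{l=1}^Lw_l\big\{\|g(X_l)-U_l^\circ\|_2^2-\|g^\circ(X_l)-U_l^\circ\|_2^2\big\},\qquad g\in\cG_3 .
\]
Then $Pe_g=\|g-g^\circ\|_*^2$ and $|e_g|\le4\dA R^2$. The weights sum to one, so Jensen's and the Cauchy--Schwarz inequalities give $Pe_g^2\le16\dA R^2Pe_g$.

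Replacing $g$ by its representative from Lemma~\ref{lem:cover} at accuracy $n^{-3}$ changes $e_g$ by at most $4\dA Rn^{-3}\sum_l(1+\|X_l\|_\infty)$, whose mean is $O(1/n)$. By Lemma~\ref{lem:conc}, $|P_ne_g-Pe_g|\le\frac12Pe_g+\Xi$ for all $g\in\cG_3$, where
\[
\E\Xi\le\tO(\cS_3/n)=\tO(\sqrt\kappa\,\en).
\]

Each unweighted label has density at most $B_f$ with respect to $\Gs$, by \eqref{eq:joint}. So none of the $nL$ labels is truncated, except with negligible probability. When none is, $P_ne_{g_{k+1}}\le P_ne_{g^*}$, and hence
\[
\|g_{k+1}-g^\circ\|_*^2\le3\|g^*-g^\circ\|_*^2+4\Xi .
\]
The left side never exceeds $4\dA R^2$. With \eqref{eq:trunc}, we obtain $\E\|g_{k+1}-\bar g\|_*^2\le\tO(\sqrt\kappa\,\en)$.

Finally, changing $Q(s,a)$ by $x$ changes the fraction in \eqref{eq:fbar} by a factor of at most $e^{|x|/\lambda}$. Thus $\log\bar f(s,\cdot)$ is Lipschitz with constant
\[
\Gamma\le B_f/c_f+c_1\en^{-1/\zeta}/\lambda\lesssim\en^{-1-1/\zeta}.
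\]
Since $\Gamma^2/T\lesssim\en$ and $H_T\lesssim\log n$, Lemma~\ref{lem:path} completes the proof.
\end{proof}

\section{Proof of the Overall Performance Bound}\label{app:overall}

\subsection{Proof of Lemma~\ref{lem:improve}}
\begin{proof}
Let $\psi(x)=\min\{x,1-x\}$ and $c=\theta/4$. For probability laws $\nu,\nu'$ at Hellinger distance $h$ and any event $E$, the triangle inequality in $L^2$ gives $|\sqrt{\nu(E)}-\sqrt{\nu'(E)}|\le h$. Applying this to $E$ and to its complement,
\begin{equation}\label{eq:hell}
|\nu'(E)-\nu(E)|\le2h\sqrt{\psi(\nu(E))}+h^2\le c\,\psi(\nu(E))+2h^2/c .
\end{equation}
Fix $u\in[0,\Vm]$. Put $E=\{q>u\}$, $p=\pi_0(E)$, and $m=1-(1-p)^L$. Every selection law gives $E$ probability at most $m$.

\emph{The two actors.}
The map $x\mapsto x+c\psi(x)$ is nondecreasing, and $x\mapsto x-c\psi(x)$ is $2$-Lipschitz. By \eqref{eq:hell},
\begin{align}
\pi(E)&\le m+c\psi(m)+2h^2(\bar\pi,\pi)/c,\label{eq:old}\\
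\pi^+(E)&\ge m-c\psi(m)-2\{m-\bar\pi^+(E)\}-2h^2(\bar\pi^+,\pi^+)/c.\label{eq:new}
\end{align}

\emph{The comparator.}
We claim that
\begin{equation}\label{eq:comp}
\pi^\star(E)\le m-\tfrac12\psi(m)+\tfrac32e^{-L/(4\kappa)}.
\end{equation}
If $4\kappa p\le1$, then $m\ge1-e^{-4\kappa p}\ge2\kappa p$, so $\pi^\star(E)\le\kappa p\le m/2\le m-\psi(m)/2$. If $4\kappa p>1$, then $1-m\le e^{-L/(4\kappa)}$. Since $m-\psi(m)/2\ge1-\frac32(1-m)$, the right side of \eqref{eq:comp} is then at least one.

\emph{Combination.}
Multiply \eqref{eq:old} by $1-\theta$ and \eqref{eq:comp} by $\theta$, add them, and subtract \eqref{eq:new}. The coefficient of $\psi(m)$ is at most $2c-\theta/2=0$. Therefore
\begin{align*}
(1-\theta)\pi(E)+\theta\pi^\star(E)-\pi^+(E)\le{}&2\{m-\bar\pi^+(E)\}+2e^{-L/(4\kappa)}\\
&+\frac8\theta\{h^2(\bar\pi,\pi)+h^2(\bar\pi^+,\pi^+)\}.
\end{align*}
Integrate over $u\in[0,\Vm]$. The integral of $m-\bar\pi^+(E)$ equals $\E[\max_lq(A_l)-\sum_lw_lq(A_l)]$. It is at most $\lambda\log L$, because
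\[
\sum_lw_lq(A_l)-\lambda\sum_lw_l\log w_l=\lambda\log\sum_le^{q(A_l)/\lambda}\ge\max_lq(A_l).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:identity}}
\begin{proof}
Integrate $q(\cdot,\pi)$ against the first identity in \eqref{eq:flow} for $\pi'$, and use the second identity. This gives
\[
\E_{d^{\pi'}\otimes\pi'}\delta=\E_{d^{\pi'}}[q(S,\pi')-q(S,\pi)]+(1-\gamma)\{\E_{P_1}q(S,\pi)-J(\pi')\}.
\]
Subtract the same equation with $\pi'=\pi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Fix a realization and a round $k$. Write $C=\Cc$, $q=\widehat Q_k$, $\delta=q-\cT^{\pi_k}q$, and $h_j^2(s)=h^2(\bar\pi_j(\cdot\mid s),\pi_j(\cdot\mid s))$. Then $|\delta|\le\Vm$. Assumption~\ref{ass:cover} gives $\E_{d^\pi}h_j^2\le C\cK_j$ for every $\pi\in\Pi$ and every $j$.

\emph{Bellman residuals.}
Any two densities satisfy $p'\le2p+2(\sqrt{p'}-\sqrt p)^2$. Also $d^{\pi_j}\otimes\bar\pi_j\le CL\mu_k$. By the Cauchy--Schwarz inequality,
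\[
\E_{d^{\pi_j}\otimes\pi_j}|\delta|\le2\E_{d^{\pi_j}\otimes\bar\pi_j}|\delta|+2\Vm\E_{d^{\pi_j}}h_j^2\le2\sqrt{CL}\,\cE_k+2C\Vm\cK_j .
\]
Similarly, $\E_{d^{\pi^\star}\otimes\pi^\star}|\delta|\le\sqrt{C\kappa}\,\cE_k$. The residual integrals for $\pi_k$, $\pi_{k+1}$, and $\pi^\star$ are thus each bounded by
\[
\rho_k=2\sqrt{CL}\,\cE_k+2C\Vm(\cK_k+\cK_{k+1}).
\]

\emph{Improvement.}
Let $\theta(s)=C^{-1}(\mathrm dd^{\pi^\star}/\mathrm dd^{\pi_{k+1}})(s)$, which lies in $[C^{-2},1]$ almost everywhere. At each state, apply Lemma~\ref{lem:improve} with $(\bar\pi,\pi,\bar\pi^+,\pi^+)=(\bar\pi_k,\pi_k,\bar\pi_{k+1},\pi_{k+1})$. Integrate against $d^{\pi_{k+1}}$ and use $e^{-L/(4\kappa)}\le1/n$ to get
\begin{align*}
\E_{d^{\pi_{k+1}}}[q(S,\pi_{k+1})-q(S,\pi_k)]\ge{}&C^{-1}\E_{d^{\pi^\star}}[q(S,\pi^\star)-q(S,\pi_k)]\\
&-8C^3\Vm(\cK_k+\cK_{k+1})-2\lambda\log L-2\Vm/n .
\end{align*}
By Lemma~\ref{lem:identity}, the left side is at most $(1-\gamma)(\Delta_k-\Delta_{k+1})+2\rho_k$, and the expectation on the right is at least $(1-\gamma)\Delta_k-2\rho_k$. Rearranging proves \eqref{eq:recursion}.

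\emph{Iteration.}
The error term in \eqref{eq:recursion} is nonnegative, so the recursion also holds for $(\Delta_k)_+$. By Theorems~\ref{thm:critic} and~\ref{thm:actor}, the expectation of this term is $(1-\gamma)^{-2}\tO(\sqrt\kappa\,\en)$, uniformly in $k$. Iterate, using $\Delta_0\le\Vm$ and $\sum_{j\ge0}(1-1/C)^j=C$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:opt}}
\begin{proof}
Let $\varrho=\en^{2/(2\zeta_2+\dA)}$. Let $\pi^\star$ add independent noise, uniform on $[-\varrho,\varrho]^{\dA}$, to the action of $\pi^{\rm opt}$. Its Lebesgue density is at most $(2\varrho)^{-\dA}$ and is supported in $[-B_a-1,B_a+1]^{\dA}$. The density of $\pi_0$ is bounded below there. Hence $\pi^\star\le\kappa\pi_0$ with $\kappa=c\varrho^{-\dA}$, and $\kappa\le\en^{-2}$ for large $n$.

Lemma~\ref{lem:identity} with $q=Q^{\pi^\star}$, Taylor's formula, and the symmetry of the noise give
\[
(1-\gamma)\{J(\pi^{\rm opt})-J(\pi^\star)\}=\E_{d^{\pi^{\rm opt}}}\big[Q^{\pi^\star}(S,\pi^{\rm opt})-Q^{\pi^\star}(S,\pi^\star)\big]\lesssim\varrho^{\zeta_2}.
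\]
Since $\sqrt\kappa\,\en\asymp\varrho^{\zeta_2}=\en^{2\zeta_2/(2\zeta_2+\dA)}$, Theorem~\ref{thm:main} finishes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:degenerate}}
\begin{proof}
(a) By \eqref{eq:tilt}, $\widehat Q_k(s,\cdot)/\lambda$ differs from the logarithm of the density ratio by a constant almost everywhere, and hence everywhere by continuity. So $\widehat Q_k(s,\cdot)$ is $C^1$. On any line, it is piecewise affine with finitely many pieces. Being $C^1$, it is affine on the line, and being bounded, it is constant there.

(b) Assumption~4.4 of \citet{jiao2026} makes (a) applicable at every state and round. The first term in Lemma~\ref{lem:identity}, with $q=\widehat Q_k$, therefore vanishes. The laws $d^{\pi^\star}\otimes\pi^\star$ and $d^{\pi_k}\otimes\pi_k$ are admissible in their sense, so their Assumption~4.1 bounds both by $C\mu_k$. Thus
\[
(1-\gamma)\{J(\pi^\star)-J(\pi_k)\}\le2\sqrt C\,\cE_k .
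\]
Their critic classes have bounded outputs, logarithmic depth, polynomial parameter bounds, and size $n\en^2$ up to logarithms. The proof of their Lemma~5.4 constructs members of these classes within $\tO(\en)$ of $Q^{\pi_k}$ and of each $\cT^{\pi_k}Q$, uniformly on a box whose complement has mass $\tO(\en^2)$ under the laws of $z$ and $z'$. As in the proof of Theorem~\ref{thm:critic}, all three terms in Lemma~\ref{lem:oracle} are then $\tO(\en^2)$.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the usual hypercube of bump functions. A learner needs only one good action per state, so we must hide all the signs at a state simultaneously. This causes the logarithmic factor.

\emph{The family.}
Let $P_1$ be uniform on $[0,1]^{\dX}$ and $P(\cdot\mid s,a)=P_1$. Then $d^\pi=P_1$ for every $\pi$. Fix smooth functions $\varphi_{\mathcal X}$ and $\varphi_{\mathcal A}$, compactly supported in the open unit cubes. Require $0\le\varphi_{\mathcal X}\le1$, $\int\varphi_{\mathcal X}>0$, and $|\varphi_{\mathcal A}|\le1$. Require also that each of the sets $\{\varphi_{\mathcal A}=1\}$ and $\{\varphi_{\mathcal A}=-1\}$ have volume at least $v>0$.

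Put $m=\lceil(N\log N)^{1/(d+2\zeta)}\rceil$ and $\delta=c_0m^{-\zeta}$. For $i\in\{0,\ldots,m-1\}^{\dX}$ and $j\in\{0,\ldots,m-1\}^{\dA}$, let $\varphi_{ij}(s,a)=\varphi_{\mathcal X}(ms-i)\varphi_{\mathcal A}(ma-j)$. For signs $\omega_{ij}\in\{-1,1\}$, rewards are Bernoulli with mean
\[
r_\omega=\tfrac12+\delta\sum_{i,j}\omega_{ij}\varphi_{ij}.
\]
The bumps have disjoint supports, so $r_\omega\in\mathcal H^\zeta(1)$ for a small constant $c_0\le1/17$. Each $Q^\pi$ and $\cT^\pi Q$ equals $r_\omega$ plus a constant in $[0,\gamma\Vm]$, and hence lies in $\mathcal H^\zeta(\Vm)$. The other assumptions are immediate.

In state cell $i$, let $\pi^\star$ be $\Gs$ conditioned on $\{a:\sum_j\omega_{ij}\varphi_{\mathcal A}(ma-j)=1\}$. This policy is optimal. The conditioning set is a subset of $[0,1]^{\dA}$ of volume at least $v$, so $\pi^\star\le\kappa_0\Gs$ with $\kappa_0=(2\pi e)^{\dA/2}/v$.

\emph{The posterior.}
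Draw the signs independently and uniformly. The likelihood factorizes over cells, so $\E[\omega_{ij}\mid\text{data}]=\tanh(\ell_{ij}/2)$, where
\[
\ell_{ij}=\sum_{t=1}^N(2r_t-1)\log\frac{1+2\delta\varphi_{ij}(s_t,a_t)}{1-2\delta\varphi_{ij}(s_t,a_t)}.
\]
Given $\omega$, the summands are independent. Each is bounded by $6\delta$, is nonzero with probability at most $m^{-d}$, and has mean at most $12\delta^2m^{-d}$ in absolute value. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\E e^{\pm u\ell_{ij}}\le\exp(48u^2N\delta^2m^{-d})\qquad\text{for }1\le u\le1/(6\delta).
\]
Take $u=2\log(2m^{\dA})$. For large $N$, this value is in the allowed range and is at most $3\log N$. Moreover, $N\delta^2m^{-d}\le c_0^2/\log N$. For each $i$, we conclude that
\[
\E\max_j|\ell_{ij}|\le\frac{\log(2m^{\dA})}u+48uN\delta^2m^{-d}\le\frac12+144c_0^2\le1 .
\]
Hence $\E\max_j|\E[\omega_{ij}\mid\text{data}]|\le\frac12$.

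\emph{The gap.}
We have
\[
(1-\gamma)\{J(\pi^\star)-J(\widehat\pi)\}=\delta\sum_i\int\varphi_{\mathcal X}(ms-i)\Big[1-\sum_j\omega_{ij}\int\varphi_{\mathcal A}(ma-j)\widehat\pi(\mathrm da\mid s)\Big]\mathrm ds .
\]
The absolute values of the inner integrals sum over $j$ to at most one. Conditioning on the data and on the learner's randomness shows that the bracket has expectation at least $\frac12$. The gap averaged over $\omega$ is therefore at least $\delta\int\varphi_{\mathcal X}/\{2(1-\gamma)\}$, and some $\omega$ attains this average.
\end{proof}

\section{Auxiliary Results}\label{app:aux}
These lemmas are variants of standard results. We include proofs because we need a Lipschitz bound and unbounded inputs.

\begin{lemma}[After \citealp{yarotsky2017}]\label{lem:holder}
For $f\in\mathcal H^\zeta(B)$, there is a ReLU network within $\en$ of $f$ on $\mathcal Z$, with depth $O(\log n)$, size $O(n\en^2\log^{d+1}n)$, parameters $O(n)$, and Lipschitz constant $O(\en^{-1/\zeta})$. The constants depend only on $d$, $\zeta$, and $B$.
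\end{lemma}
\begin{proof}
Let $\mathrm{sq}$ be the piecewise linear interpolant of $x^2$ on $2^{-p}\mathbb Z\cap[0,1]$. It is a ReLU network of size and depth $O(p)$ with bounded parameters \citep[Proposition~2]{yarotsky2017}. The map $(u,v)\mapsto\mathrm{sq}(|u+v|/2)-\mathrm{sq}(|u-v|/2)$ sends $[-1,1]^2$ into $[-1,1]$ and is within $4^{-p}$ of $uv$. It is $2$-Lipschitz in each argument and vanishes when $uv=0$.

Cover $\mathcal Z$ by a grid of mesh $\varrho=c\en^{1/\zeta}$, with $c\le1$ small. For a grid point $z$, let $\psi_z(x)=\prod_i(1-|x_i-z_i|/\varrho)_+$, and let $T_z$ be the Taylor polynomial of $f$ at $z$ of degree $r_\zeta$. Then $\sum_z\psi_zT_z$ is within $\en/2$ of $f$ on $\mathcal Z$.

Each monomial of $\psi_zT_z$ is a bounded coefficient times a product of at most $d+r_\zeta$ factors. Clipping the factors $x_i-z_i$ to $[-1,1]$ does not change it. Replace the products by iterated approximate products with $p\asymp\log n$. Each resulting term vanishes off the support of $\psi_z$ and is $O(1/\varrho)$-Lipschitz. At most $2^d$ grid points contribute at any $x$, which gives the error and Lipschitz bounds. There are $O((R/\varrho)^d)=O(n\en^2\log^dn)$ grid points, and all parameters are $O(R/\varrho)=O(n)$.
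\end{proof}

\begin{lemma}[After {\citealp[Lemma~5]{schmidt2020}}]\label{lem:cover}
Let $\cG\subseteq\mathcal F(\cD,\cS,B_{\rm par})$ have input and output dimensions at most $\cS$, and let $\delta\in(0,1)$. There is a subset of $\cG$ with log-cardinality $O(\cS\cD\log(2\cS\cD B_{\rm par}/\delta))$ in which every $g\in\cG$ has a representative $g'$ satisfying $\|g(x)-g'(x)\|_\infty\le\delta(1+\|x\|_\infty)$ for all $x$.
\end{lemma}
\begin{proof}
Pad all hidden layers to width $\cS$. There are $\exp\{O(\cS\log(2\cS\cD))\}$ choices of depth and sparsity pattern. By induction over the layers, changing each parameter by at most $u$ changes the output by at most $u(\cD+1)(2\cS B_{\rm par})^{\cD+1}(1+\|x\|_\infty)$. For each pattern, partition the parameter cube into cells of the corresponding side length. Keep one member of $\cG$ from each cell that contains one.
\end{proof}

\begin{lemma}[Relative deviations under mixing]\label{lem:conc}
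Let $n\ge3$ observations form a mixing sequence. Let $\mathcal L$ be a class of functions with $|e|\le B$ and $Pe^2\le BPe$. Suppose that $\mathcal L$ has a subset of size $\mathcal N$ in which every $e\in\mathcal L$ has a representative $e'$ with $|e-e'|\le\Upsilon$ pointwise. Then $\Xi=\sup_{e\in\mathcal L}(|P_ne-Pe|-\frac12Pe)_+$ satisfies
\[
\E\Xi\lesssim\frac{B(\log n)^{1/\eta}\log(3\mathcal N)}n+P\Upsilon .
\]
\end{lemma}
\begin{proof}
Passing to representatives costs at most $P_n\Upsilon+\frac32P\Upsilon$, so we may assume that $|\mathcal L|=\mathcal N$. For $u=1/(2B)$,
\[
P\exp\{\pm u(e-Pe)\}\le\exp(u^2Pe^2)\le\exp(uPe/2).
\]
For $m$ independent observations, the corresponding variable $\Xi_m$ therefore satisfies $\E e^{um\Xi_m}\le2\mathcal N+1$. Hence $\E\Xi_m\le2B\log(3\mathcal N)/m$.

Split the indices into residue classes modulo $a=\lceil(2\log n/b_0)^{1/\eta}\rceil$. By the definition of $\beta_a$ and induction, the joint law of each class is within total variation $n\beta_a\le\bar\beta/n$ of the product law, as in \citet{yu1994}. The functional $\Xi$ is convex in $P_n$ and bounded by $2B$. Averaging over the nonempty classes, with weights proportional to their sizes, gives $\E\Xi\le2aB\log(3\mathcal N)/n+2B\bar\beta/n$.
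\end{proof}

\end{document}
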